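\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}

\def\Real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\CC{\mathcal{C}}
\def\UC{\mathcal{U}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\title{Data Reduction by Averaging: Minimax Endmember Extraction in Polynomial Time under Gaussian Noise and Abundant Pure Pixels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperspectral images often contain many pure pixels of each material. We determine how much accuracy this redundancy can provide. We assume the linear mixing model with $n$ pixels, $d$ bands, $r$ endmembers and isotropic Gaussian noise of known level $\sigma$. For each endmember, a fraction $\theta$ of the pixels is pure, and the remaining abundances are arbitrary. The endmembers have diameter at most $D$, and each is at distance at least $\kappa$ from the convex hull of the others. For $n\ge(d/\theta)^C$ and $\kappa\ge C\sigma\sqrt{\log(1/\theta)}$, where $C$ is an absolute constant, we give a polynomial-time method with Euclidean error
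\[
O\left(\frac{D}{\kappa}\,\min\{D,\sigma\sqrt{\log n}\}\,
\frac{\log^2(1/\theta)\,\log^2(e+\sigma^2D^{-2}\log n)}{\log^2 n}\right).
\]
The implied constant is absolute. When $4\le r\le d$, $\theta\le1/(4r)$ and $D\ge\max\{4\kappa,\sigma\sqrt{\log(1/\theta)}\}$, we show that this error is minimax optimal, and that the condition on $\kappa$ is necessary up to a constant if $n$ is polynomial in $1/\theta$. The main tool is a data reduction that needs no condition on $\kappa$. It replaces the image by a short list of averages containing a point within $O(\sigma\sqrt{\log(1/\theta)})$ of every endmember.
\end{abstract}

\section{Introduction}\label{sec:intro}
Endmember extraction asks for the spectra of the materials in a scene, given a hyperspectral image (HSI) in which many pixels mix several materials. Most methods with guarantees assume that each material has a pure pixel and then try to select that pixel \cite{Aro12,Bit12,Gil14}. Their error bounds are proportional to the largest noise vector in the image. These bounds therefore deteriorate as the image grows, even if the number of pure pixels grows with it.

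If the pure pixels of a material were known, averaging them would remove the noise. The difficulty is that noise makes them hard to distinguish from mixed pixels. This paper studies how much of the noise can still be removed, and at what computational cost.

\subsection*{Signal Model for Endmember Extraction from HSIs}
We write an HSI with $d$ bands and $n$ pixels as
\begin{equation}\label{eq:model}
A=WH+V\in\Real^{d\times n}.
\end{equation}
The columns $w_1,\dots,w_r$ of $W$ are the endmember signatures. Each column $h_i$ of $H$ is a probability vector, and $Wh_i$ is the \emph{signal} of pixel $i$. The pixel is \emph{pure} for endmember $j$ if $h_i$ is the $j$th unit vector. The entries of $V$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$.

We assume that each endmember has at least $\theta n$ pure pixels. Nothing is assumed about the other columns of $H$. They may cluster, approach the endmembers, or imitate pure pixels.

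\subsection*{Motivation and Research Question}
Mizutani \cite{Miz25} studied the data reduction that discards pixels lying in the conical hull of the others. Suppose that the endmembers have unit $L_1$ norm, and that the noise vectors have $L_1$ norm at most $\epsilon<\rho/9$, where $\rho=\min_{\|x\|_1=1}\|Wx\|_1$. He proved that the retained set contains a pixel within $L_1$ distance $(9/\rho+1)\epsilon$ of each endmember. His REDIC method adds random pixels to this set, applies a linear programming (LP) method, and averages the results of several runs.

The ablation study in \cite{Miz25} reveals an effect that this theorem does not cover. On the Samson image, the LP method applied to all $9025$ pixels has a spectral angle score of $3.34$. Averaging five runs on only $50$ random pixels improves the score to $1.82$. On the Urban image, random subsampling alone performs poorly. Mizutani traces the difference to the proportion of pixels that resemble each endmember. This leads to our question:
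\begin{quote}
When a fraction $\theta$ of the pixels is pure for each endmember, what is the smallest attainable error, and can it be attained in polynomial time?
\end{quote}

\subsection*{Contributions}
We make three contributions. All assume that $\sigma$ and $\theta$ are known, and the algorithmic results assume $n\ge(d/\theta)^C$ for an absolute constant $C$.

First, we give a data reduction that also removes noise (Theorem~\ref{thm:reduction}). It returns $O(\theta^{-1}\log(1/\theta))$ points, and every endmember is within $O(\sigma\sqrt{\log(1/\theta)})$ of one of them. No conditioning assumption is needed. For comparison, an individual pixel has noise of norm about $\sigma\sqrt d$, or $\sigma\sqrt r$ after an ideal dimensionality reduction. The underlying algorithm locates the heavy atoms of an arbitrary Gaussian location mixture in polynomial time (Theorem~\ref{thm:atoms}).

Second, we turn the reduced data into a polynomial-time estimator whose error tends to zero at a fixed noise level (Theorem~\ref{thm:upper}). It requires each endmember to be at distance $C\sigma\sqrt{\log(1/\theta)}$ or more from the convex hull of the others. Neither this threshold nor the error has an additional factor depending on $r$ or $d$.

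Third, we prove a matching lower bound (Theorem~\ref{thm:lower}). It holds for $4\le r\le d$ and $\theta\le1/(4r)$, provided that the diameter bound is at least four times the separation and at least $\sigma\sqrt{\log(1/\theta)}$. In this range, the error of our estimator is optimal up to a constant. Its separation threshold is also optimal when $n$ is polynomial in $1/\theta$.

Section~\ref{sec:formulation} formulates the problem and reviews averaging methods. Section~\ref{sec:theory} states the theorems and describes the data reduction. Section~\ref{sec:wave} presents the extraction method and discusses prior work, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendices~\ref{app:dra}--\ref{app:lower}.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $T_k$ for the Chebyshev polynomial of degree $k$. Logarithms are natural unless a base is shown. Constants, including those in $O(\cdot)$, are absolute. We set $P=\conv\{w_1,\dots,w_r\}$. Running times are measured in real arithmetic, with Gaussian sampling, spectral decompositions and convex quadratic programs as polynomial-time operations.

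\section{Averaging Approaches to the Endmember Extraction Problem}\label{sec:formulation}
\subsection{Problem Formulation}
\begin{assumption}\label{asm}
The matrix $A$ follows \eqref{eq:model} with $r\ge2$, and the following conditions hold.
\begin{enumerate}
\item[(a)] Each endmember has at least $\theta n$ pure pixels.
\item[(b)] $\|w_j-w_l\|\le D$ for all $j,l$.
\item[(c)] $\dist(w_j,\conv\{w_l:l\ne j\})\ge\kappa>0$ for all $j$.
\end{enumerate}
\end{assumption}
These conditions imply $\theta\le1/r$ and $\kappa\le D$. Condition (c) is the Euclidean version of the simplicial condition of \cite{Aro12}. It does not require linearly independent endmembers.

\begin{problem}
Given $A$ and the parameters $r,\sigma,\theta,\kappa,D$ of Assumption~\ref{asm}, find $\hat W$ with small error
\[
\err(\hat W,W)=\min_\pi\max_j\|\hat w_{\pi(j)}-w_j\|,
\]
where $\pi$ ranges over permutations of the endmembers.
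\end{problem}

\subsection{Review of Averaging Methods}
Bhattacharyya and Kannan \cite{BK20} introduced subset smoothing for data with many nearly pure points. Their method averages the points that are most extreme in a chosen direction. Its error bound is $\sigma/\sqrt\theta$ multiplied by a polynomial in $r$ and a conditioning factor. They need only a spectral norm bound on the noise, so their noise model is more general than ours. Bhattacharyya, Kannan and Kumar \cite{BKK24} extended this approach to polytopes. These bounds do not tend to zero when $\sigma$ and $\theta$ are fixed.

Nadisic, Gillis and Kervazo \cite{NGK23} incorporated averaging into greedy extraction methods. Jin et al.\ \cite{Jin24} analyzed the successive projection algorithm after a projection step and averaging over Euclidean neighborhoods. We also average over neighborhoods, but define them by a test learned from the data. The test can separate pixels whose signals are much closer than their noise vectors are long.

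\section{Theoretical Results and Algorithm Development}\label{sec:theory}
\subsection{Main Theorems}
Define
\begin{equation}\label{eq:rate}
\begin{gathered}
\ell=\log(1/\theta),\qquad L=\log n,\qquad R=\min\{D,\sigma\sqrt L\},\\
k_n=\frac{L}{\log(e+\sigma^2L/R^2)},\qquad \delta_n=\frac{R\,\ell^2}{k_n^2}.
\end{gathered}
\end{equation}
The quantity $\delta_n$ acts as an effective noise level. If $D\ge\sigma\sqrt{\log n}$, it has order $\sigma\ell^2/\log^{3/2}n$. If $D$ and $\sigma$ are fixed and $n\to\infty$, it has order $D\ell^2(\log\log n/\log n)^2$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Suppose that Assumption~\ref{asm} holds, $n\ge(d/\theta)^C$, and $\kappa\ge C\sigma\sqrt\ell$. Then Algorithm~\ref{alg:wave} runs in time polynomial in $n$ and, with probability at least $0.9$, returns $\hat W$ satisfying
\[
\err(\hat W,W)\le C\,\frac D\kappa\,\delta_n .
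\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $4\le r\le d$, $\theta\le1/(4r)$, $n\ge\theta^{-3}$, and $D\ge\max\{4\kappa,\sigma\sqrt\ell\}$. For every estimator $\hat W$, there are $W$ and $H$ satisfying Assumption~\ref{asm} such that, with probability at least $0.4$,
\[
\err(\hat W,W)\ge c\,D\min\{1,\delta_n/\kappa\}.
\]
The matrix $W$ can be chosen nonnegative and of full column rank.
\end{theorem}

Since $x\log^2(e+x^{-2})$ is bounded on $(0,1]$, we have $\delta_n=O(\sigma\ell^2/L^{3/2})=O(\sigma\sqrt\ell)$ whenever $L\ge\ell$. Hence the minimax error has order $(D/\kappa)\delta_n$ wherever both theorems apply.

Theorem~\ref{thm:lower} also addresses the condition on $\kappa$. Under its hypotheses, $n\le\theta^{-b}$ implies $\delta_n\ge\sigma\sqrt\ell/b^2$. If in addition $\kappa\le\sigma\sqrt\ell/b^2$, then every estimator can err by a constant fraction of $D$.

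The next theorem describes the reduced data. It does not use conditions (b) and (c).

\begin{theorem}\label{thm:reduction}
There are absolute constants $C$ and $C_1\ge3$ with the following property. Suppose that $A$ follows \eqref{eq:model} with $r\ge2$, Assumption~\ref{asm}(a) holds, and $n\ge(d/\theta)^C$. Then Steps 1 and 2 of Algorithm~\ref{alg:wave} compute, in polynomial time, a set $\CC$ of $O(\ell/\theta)$ points. With probability at least $0.95$,
\begin{itemize}
\item every point of $\CC$ is within distance $2\sigma$ of $P$, and
\item every endmember is within distance $C_1\sigma\sqrt\ell$ of a point of $\CC$.
\end{itemize}
\end{theorem}

It follows from a result that makes no reference to convex mixing.

\begin{theorem}\label{thm:atoms}
Let $\mu$ be any probability measure on $\Real^q$, and let $0<\theta\le1/2$. Given $\sigma$ and $\theta$, Algorithm~\ref{alg:dra} uses $(q/\theta)^{O(1)}$ time and independent samples from $\mu*N(0,\sigma^2I)$. It returns $O(\theta^{-1}\log(1/\theta))$ points. With probability at least $0.97$,
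\begin{itemize}
\item every returned point is within distance $\sigma$ of the convex hull of the support of $\mu$, and
\item every $w$ with $\mu(\{w\})\ge\theta$ is within distance $O(\sigma\sqrt{\log(q/\theta)})$ of a returned point.
\end{itemize}
\end{theorem}

\subsection{Data Reduction Algorithm}\label{sec:dra}
From now on, we rescale the data so that $\sigma=1$. Set
\[
k=\lceil\log_2(q/\theta)\rceil+1,\qquad K=10k,\qquad s=\sqrt{2K}.
\]
The algorithm uses copies, features and tests, which we define in turn.

\paragraph{Copies.}
Let $a\sim N(z,I)$. Draw independent standard Gaussian vectors $\gamma_1,\dots,\gamma_K$, and let $\bar\gamma$ be their average. The \emph{copies} $a+\sqrt K(\gamma_i-\bar\gamma)$ are jointly Gaussian and uncorrelated, so they are independent $N(z,KI)$ vectors.

For two samples with signals $z$ and $z'$, subtract corresponding copies and divide by $s$. The resulting $K$ \emph{differences} are independent $N(\Delta,I)$ vectors, where $\Delta=(z-z')/s$.

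\paragraph{Features.}
Starting from $\psi_0=1$, define
\begin{equation}\label{eq:features}
\phi_j(y_1,\dots,y_j)=\psi_{j-1}(y_1,\dots,y_{j-1})\otimes y_j\in\Real^{p_j},
\qquad \psi_j=U_j^\top\phi_j .
\end{equation}
The matrix $U_j$ will be learned from the data. It has $\min\{m,p_j\}$ orthonormal columns, where $m$ is specified below. Thus $p_1=q$ and $p_j\le mq$. The recursion evaluates $\phi_j$ without forming a tensor of order $j$.

\paragraph{Tests.}
Divide the first $8k$ differences of a pair of samples into eight groups of size $k$. Evaluate $\phi_j$ on the first $j$ members of each group, and arrange the eight resulting vectors in four pairs. The samples pass \emph{test $j$} if each of the four squared inner products is at most $400k\,p_j$.

\medskip
The parameters are
\begin{equation}\label{eq:params}
\Gamma=20\sqrt k\,81^k,\qquad
\eta=\frac{\theta^2}{100\,\Gamma\sqrt q},\qquad
\lambda=\frac{\theta^2\eta}{9},\qquad
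m=\left\lceil\frac{4\Gamma^2q}{\lambda^2}\right\rceil .
\end{equation}
The numbers $\Gamma,1/\eta,1/\lambda$ and $m$ are all $2^{O(k)}$. Let $J=\lceil2\theta^{-1}\log(100/\theta)\rceil$, and let $N=2^{C'k}$ for a sufficiently large absolute integer $C'$.

\begin{algorithm}[DRA: Data reduction by averaging]\label{alg:dra}
Input: samples in $\Real^q$ and the parameter $\theta$. Output: a list of points.
\begin{enumerate}
\item For $j=1,\dots,k$, do the following.
\begin{enumerate}
\item Take $N$ fresh pairs of samples and apply test $j$ to each.
\item For each pair, evaluate $\phi_j$ on two disjoint $j$-tuples among the last $2k$ differences, obtaining $\phi$ and $\phi'$. Let $\hat S_j$ be the symmetric part of the average, over all $N$ pairs, of $\mathbf 1\{\text{test $j$ is passed}\}\,\phi\phi'^\top$.
\item Form $U_j$ from orthonormal eigenvectors for the $\min\{m,p_j\}$ largest eigenvalues of $\hat S_j$.
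\end{enumerate}
\item Perform $J$ trials. In each trial, take a fresh sample, called the \emph{anchor}, and $N$ further fresh samples. Keep those that pass all $k$ tests when paired with the anchor. If at least $\theta N/4$ are kept, return the average of their last copies.
\end{enumerate}
\end{algorithm}

The tests are what make the compression possible. When $\Delta=0$, an inner product of two feature vectors in $\Real^{p_j}$ has size about $\sqrt{p_j}$. A test at this scale limits the trace of the signal's second moment matrix to $2^{O(k)}\sqrt{p_j}$. Since $p_j\le mq$, the $(m+1)$st eigenvalue is then at most $2^{O(k)}\sqrt{q/m}$. This is negligible for a polynomially large $m$, regardless of $\mu$.

\section{The WAVE Method for Endmember Extraction}\label{sec:wave}
\subsection{Algorithm Description}
We call the complete method WAVE, for weighted averaging for endmember extraction. It uses the reduced data to find a direction exposing each endmember. It then estimates that endmember by a weighted average of fresh pixels.

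Let $\epsilon=C_1\sqrt\ell$. For the reduced set $\CC$, write $P'=\conv\CC$ and $h'(u)=\max_{c\in\CC}u^\top c$. We say that $c\in\CC$ \emph{shadows} $a\in\CC$ if
\[
\dist\bigl(a,\tfrac12c+\tfrac12P'\bigr)\le2\epsilon .
\]

To define the weights, let $\bar k$ be the largest odd integer not exceeding $c_2k_n$, and set $\delta=6R(C_2\ell/\bar k)^2$. The constants $c_2$ and $C_2$ are chosen in Appendix~\ref{app:wave}. Define
\[
F(x)=\frac{T_{\bar k}(x)-1}{\bar k^2(x-1)},\qquad
f(x)=\begin{cases}F(x)&\text{if }R=D,\\ F(x)\,e^{\bar k(x-1)}&\text{if }R<D.\end{cases}
\]
For a unit vector $u$ and a real number $b$, put
\[
f_b(z)=f\Bigl(1+\frac{u^\top z-b}{3R}\Bigr),\qquad z\in\mathbb C^d .
\]
For real signals, this weight is small below the level $b$ and grows rapidly above it.

\begin{algorithm}[WAVE]\label{alg:wave}
Input: $A$ and the parameters $r,\theta,\kappa,D$. Output: $\hat W$.
\begin{enumerate}
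\item Draw three batches of $\lfloor n^{1/3}/3\rfloor$ pixels uniformly with replacement. Let $\UC$ be the span of the top $q=\min\{d,r\}$ left singular vectors of the first batch.
\item Project the second batch onto $\UC$ and apply DRA. Call the output $\CC$.
\item For each $c\in\CC$, find the nearest point $c'$ in the convex hull of the points of $\CC$ not shadowed by $c$. If $\|c-c'\|\ge\kappa/3$, record $u=(c-c')/\|c-c'\|$.
\item Identify two recorded directions if $h'(u)+h'(u')-h'(u+u')\le\kappa/8$. Keep one direction from each class.
\item For each pixel $a$ in the third batch, form $\xi=a+\mathrm i\gamma$ with a fresh standard Gaussian vector $\gamma$. For each kept direction $u$, do the following.
\begin{enumerate}
\item For every $b\in h'(u)+\delta\mathbb Z$ with $|b-h'(u)|\le3R$, compute the averages $\hat Z_b$ of $\operatorname{Re}f_b(\xi)$ and $\hat Y_b$ of $\operatorname{Re}(\xi f_b(\xi))$.
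\item Take the largest such $b$ with $\hat Z_b\ge2$, and return $\hat Y_b/\hat Z_b$ as an endmember.
\end{enumerate}
\end{enumerate}
If a step is undefined, return an arbitrary estimate.
\end{algorithm}

The imaginary noise in Step 5 cancels the real noise in expectation. The weights given to observed pixels can be negative, although the corresponding weights on their signals are nonnegative.

\subsection{Discussion on Prior Work}
The closest statistical result is due to Carpentier, Delattre, Roquain and Verzelen \cite{CDRV21}. They estimate the minimum of scalar Gaussian means when a fraction $\theta$ of the means attains it. When the other means are unbounded and form a majority, they obtain the rate $\sigma\ell^2/\log^{3/2}n$ using Chebyshev polynomials and the Laplace transform. That scalar rate, and the use of Chebyshev polynomials to attain it, are theirs. In our problem, the directions in which an endmember is extreme are unknown, and searching a net of directions takes time exponential in $r$. DRA avoids this search. Brunel, Klusowski and Yang \cite{BKY21} obtained logarithmic rates for convex supports under different assumptions on the signal distribution. Our lower bound uses moment matching as in \cite{CL11,WY20}.

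The closest algorithmic results concern mixtures of finitely many spherical Gaussians. Liu and Li \cite{LL22} introduced the recursive compression of moment tensors used in \eqref{eq:features}, and Diakonikolas and Kane \cite{DK24} refined it to reach the optimal separation. They compress tensors whose rank is bounded by the number of components. Arbitrary mixed pixels destroy this rank bound. Our new ingredient is to alternate compression with tests that supply a trace bound in its place.

Diakonikolas, Iakovidis, Kane and Pittas \cite{DIKP25} alternate reweighting and projection of second moments to locate an atom of mass greater than $1/2$. Theorem~\ref{thm:atoms} treats atoms of any mass $\theta$ with cost polynomial in $1/\theta$. If the other samples are completely arbitrary, quasi-polynomial algorithms attain comparable accuracy \cite{DKS18,KSS18}, and there is a statistical query lower bound against polynomial-time algorithms \cite{DKS18}. We avoid that obstruction by using the Gaussian noise in every sample.

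Filtering differences of pairs appears in \cite{DKKPP22}, and Gaussian copying appears, for example, in \cite{BBH18}. Step 3 of WAVE is a variant of the robust loner test of \cite{Aro12}, with Euclidean neighborhoods replaced by scaled copies of the data hull.

\section{Concluding Remarks}\label{sec:conclusion}
Abundant pure pixels allow consistent endmember extraction at a fixed Gaussian noise level. Under the hypotheses of Theorems~\ref{thm:upper} and~\ref{thm:lower}, the optimal error can be reached in polynomial time. It decreases only logarithmically in the number of pixels, so the rate $(\theta n)^{-1/2}$ obtained by averaging known pure pixels requires further assumptions on $H$.

The exponents in our sample and time bounds are large. We report no experiments and do not claim that WAVE is practical in its present form. We also assume exact purity and isotropic noise of known variance. The lower bound uses four nearly coplanar endmembers, so sharper rates may hold in classes that exclude them. Finally, when $n$ is superpolynomial in $1/\theta$, it remains open whether polynomial time suffices for $\delta_n\ll\kappa\ll\sigma\sqrt\ell$.

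\appendix
\section{Analysis of DRA}\label{app:dra}
We prove Theorem~\ref{thm:atoms} using three lemmas. The first is a small-ball estimate. The second describes the tests, and the third controls the signals that pass them.

\begin{lemma}\label{lem:smallball}
Let $y_1,\dots,y_t$ be independent Gaussian vectors. Suppose that $g(y_1,\dots,y_t)$ is real valued and affine in each argument, with $\E g^2>0$. For every $\tau>0$,
\[
\Pr(g^2\le\tau)\le3^t(\tau/\E g^2)^{1/4}.
\]
\end{lemma}
\begin{proof}
Let $X$ be a scalar Gaussian variable with $\E X^2=1$. We first show that $\Pr(|X|\le x)\le2x$ for $x\le1/2$. If the standard deviation is at least $0.4$, the density is at most one. Otherwise $|\E X|>0.9$. A Gaussian density at distance $v$ from its mean is at most $1/(v\sqrt{2\pi e})$, so the density is again at most one on $[-1/2,1/2]$. The bound also holds for constant $X$. Therefore
\[
\E|X|^{-1/2}\le\int_0^{1/2}2x^{-1/2}\,dx<3 .
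\]

Let $G_i=\E[g^2\mid y_1,\dots,y_i]$, and condition on $y_1,\dots,y_{i-1}$. For each value of the later arguments, $g$ is an affine function of $y_i$. Hence $G_i/G_{i-1}$ is a mixture, with weights independent of $y_i$, of squares of Gaussian variables having second moment one. By Jensen's inequality,
\[
\E\bigl[(G_i/G_{i-1})^{-1/4}\mid y_1,\dots,y_{i-1}\bigr]\le3 .
\]
Iterating gives $\E(g^2/\E g^2)^{-1/4}\le3^t$. The claim follows from Markov's inequality.
\end{proof}

Fix $U_1,\dots,U_{j-1}$. By induction,
\[
\phi_j(y_1,\dots,y_j)=B_j(y_1\otimes\cdots\otimes y_j)
\]
for a matrix $B_j$ with orthonormal rows. We abbreviate $\phi_j(\Delta,\dots,\Delta)$ to $\phi_j(\Delta)$, and likewise for $\psi_j$. For independent $N(\Delta,I)$ arguments, $\phi_j$ has mean $\phi_j(\Delta)$. Denote its second moment matrix by $\Sigma_j(\Delta)$.

Let $\omega_j(\Delta)$ be the probability of passing test $j$. Once all matrices $U_j$ are fixed, let $\omega(\Delta)\le\min_j\omega_j(\Delta)$ be the probability of passing all tests.

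\begin{lemma}\label{lem:tests}
We have $\omega(0)\ge0.99$. For every $j$ and $\Delta$,
\[
\omega_j(\Delta)\|\phi_j(\Delta)\|^2\le\Gamma\sqrt{p_j},
\qquad
\omega_j(\Delta)\bigl(\tr\Sigma_j(\Delta)\bigr)^2\le\Gamma^2p_j^2 .
\]
\end{lemma}
\begin{proof}
Each inner product $g$ in test $j$ is affine in each of $2j$ independent Gaussian vectors. It satisfies
\[
\E g=\|\phi_j(\Delta)\|^2,\qquad \E g^2=\|\Sigma_j(\Delta)\|_F^2 .
\]
Since $\Sigma_j(0)=B_jB_j^\top=I$, each inequality in the test fails at $\Delta=0$ with probability at most $1/(400k)$. There are $4k$ inequalities in all, which proves the first claim.

The four inner products in test $j$ are independent. Lemma~\ref{lem:smallball} therefore gives
\[
\omega_j(\Delta)\|\Sigma_j(\Delta)\|_F^2\le3^{8j}\cdot400k\,p_j\le\Gamma^2p_j .
\]
Now use $\omega_j\le\sqrt{\omega_j}$, together with $\|\phi_j(\Delta)\|^2\le\|\Sigma_j(\Delta)\|_F$ and $(\tr\Sigma_j)^2\le p_j\|\Sigma_j\|_F^2$.
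\end{proof}

Let $\nu$ be the distribution of $(z-z')/s$ for independent $z,z'\sim\mu$.

\begin{lemma}\label{lem:tail}
There is an absolute constant $t\ge2$ such that, with probability at least $0.99$ over Step 1 of DRA, every unit vector $u$ satisfies
\begin{equation}\label{eq:tail}
\int\omega(\Delta)\,(u^\top\Delta)^2\,\mathbf 1\{u^\top\Delta\ge t\}\,d\nu(\Delta)\le9\lambda .
\end{equation}
\end{lemma}
\begin{proof}
Condition on the iterations preceding iteration $j$. Given $\Delta$, the differences used for the test are independent of those used for $\phi$ and $\phi'$. Thus $\hat S_j$ is an unbiased estimate of
\[
S_j=\int\omega_j(\Delta)\,\phi_j(\Delta)\phi_j(\Delta)^\top d\nu(\Delta)\succeq0 .
\]
Lemma~\ref{lem:tests} gives
\[
\tr S_j\le\Gamma\sqrt{mq},\qquad
\E\|\hat S_j-S_j\|_F^2\le\Gamma^2m^2q^2/N .
\]
If $C'$ is large enough, then with probability at least $0.99$ we have $\|\hat S_j-S_j\|\le\lambda/4$ for all $j$. Assume this event.

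The $(m+1)$st eigenvalue of $S_j$, if it exists, is at most $\Gamma\sqrt{q/m}\le\lambda/2$. Weyl's inequality now shows that
\begin{equation}\label{eq:residual}
v^\top S_jv\le\lambda\qquad\text{whenever }\|v\|\le1\text{ and }U_j^\top v=0 .
\end{equation}

Fix a unit vector $u$, and consider the following functions of $\Delta$:
\[
x=u^\top\Delta,\qquad
\beta_j=\psi_j(u)^\top\psi_j(\Delta),\qquad
e_j=\phi_j(u)^\top(I-U_jU_j^\top)\phi_j(\Delta).
\]
By \eqref{eq:features}, we have $\beta_0=1$ and $x\beta_{j-1}=\beta_j+e_j$. For $x\ne0$, it follows that
\begin{equation}\label{eq:telescope}
x=\sum_{j=1}^k e_jx^{1-j}+\beta_kx^{1-k}.
\end{equation}

Take norms in $L^2(\omega\,d\nu)$. Since $\|\phi_j(u)\|\le1$ and $\omega\le\omega_j$, inequality \eqref{eq:residual} bounds the norm of $e_j$ by $\sqrt\lambda$. The squared norm of $\beta_k$ is at most $\tr S_k\le\Gamma\sqrt{mq}$. By \eqref{eq:telescope}, the norm of $x\mathbf 1\{x\ge t\}$ is therefore at most
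\[
2\sqrt\lambda+(\Gamma\sqrt{mq})^{1/2}\,t^{1-k}.
\]
Finally, $\Gamma\sqrt{mq}/\lambda=2^{O(k)}$ and $k\ge2$. A sufficiently large absolute constant $t$ makes the last term at most $\sqrt\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:atoms}]
The sample and time bounds follow from $m,N=2^{O(k)}=(q/\theta)^{O(1)}$. Fix an outcome of Step 1 satisfying \eqref{eq:tail}.

\emph{Distance to the convex hull.}
The noise in the last copies is independent of the signals and the tests. A returned point is thus an average of signals plus a noise vector with expected squared norm at most $4Kq/(\theta N)$. For large $C'$, all these noise vectors have norm at most one with probability at least $0.99$.

\emph{One trial with a pure anchor.}
Let $\mu(\{w\})\ge\theta$, and suppose that the anchor has signal $w$. For $z\sim\mu$, write $\Delta=(z-w)/s$. The measure $\nu$ dominates $\theta$ times the distribution of this vector.

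Let $\zeta$ denote the noise in the anchor's copies. Let $\omega_\zeta(\Delta)$ be the conditional probability, given $\zeta$, that a sample with signal $z$ is kept. Then $\E_\zeta\omega_\zeta=\omega$.

Call $\Delta$ \emph{good} if $\omega(\Delta)\ge\eta$, and \emph{bad} otherwise. This definition does not depend on $\zeta$. By \eqref{eq:tail} and \eqref{eq:params}, every unit vector $u$ satisfies
\begin{equation}\label{eq:good}
\int_{\text{good}}(u^\top\Delta)\,\mathbf 1\{u^\top\Delta\ge t\}\,d\mu
\le\frac{9\lambda}{\theta\eta}=\theta .
\end{equation}
Lemma~\ref{lem:tests} with $j=1$ gives $\omega(\Delta)\|\Delta\|^2\le\Gamma\sqrt q$. For bad $\Delta$, this implies
\[
\omega(\Delta)\|\Delta\|\le(\eta\Gamma\sqrt q)^{1/2}=\theta/10 .
\]
By Markov's inequality, with probability at least $1-0.02-0.1-0.1=0.78$ over $\zeta$,
\begin{equation}\label{eq:anchor}
\omega_\zeta(0)\ge\frac12,\qquad
\int_{\text{bad}}\omega_\zeta\|\Delta\|\,d\mu\le\theta,\qquad
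\int\omega_\zeta\|\Delta\|^2\,d\mu\le10\,\Gamma\sqrt q .
\end{equation}
Fix such a $\zeta$, and put $Z=\int\omega_\zeta\,d\mu\ge\theta/2$. Combining \eqref{eq:good} and \eqref{eq:anchor}, we obtain
\[
\int\omega_\zeta\,u^\top\Delta\,d\mu\le tZ+2\theta\le(t+4)Z
\]
for every unit vector $u$. Hence $Y=\int\omega_\zeta\Delta\,d\mu$ has norm at most $(t+4)Z$.

Let $\hat Z$ be the fraction of samples kept. Let $\hat Y$ be the average, over all $N$ samples, of $\mathbf 1\{\text{kept}\}(\tilde a-w)/s$, where $\tilde a$ is the last copy. These are unbiased estimates of $Z$ and $Y$. Their mean squared errors are at most $1/N$ and $(10\Gamma\sqrt q+q)/N$, respectively. For large $C'$, with probability at least $0.9$,
\[
|\hat Z-Z|\le\theta/8,\qquad \|\hat Y-Y\|\le\theta .
\]
In that event $\hat Z\ge3Z/4\ge\theta/4$, so the trial returns a point $c$. It satisfies
\[
\|c-w\|=s\|\hat Y\|/\hat Z\le\tfrac43(t+6)s=O(\sqrt k).
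\]

\emph{All trials.}
Each trial therefore finds a given atom with probability at least $0.78\cdot0.9\,\theta\ge\theta/2$. The trials are independent, and there are at most $1/\theta$ atoms to find. The probability of missing any of them is at most $\theta^{-1}e^{-\theta J/2}\le0.01$. Adding the three failure probabilities completes the proof.
\end{proof}

\section{Analysis of WAVE}\label{app:wave}
Let $\mu$ be the empirical distribution of the signals $Wh_1,\dots,Wh_n$. It is supported in $P$ and gives mass at least $\theta$ to each endmember. The probability that Step 1 draws some pixel twice is at most $n^{-1/3}$. Outside this event, the three batches can be coupled with independent samples from $\mu*N(0,I)$. We work with these independent samples.

The constant $C$ in the theorems is chosen last. Since $n\ge(d/\theta)^C$ and $\theta\le1/2$, it makes both $n$ and $L/\ell$ as large as needed. In particular, the coupling fails with probability at most $0.01$.

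\subsection{Proof of Theorem~\ref{thm:reduction}}
We first show that, with probability at least $0.99$, every endmember is within distance one of $\UC$. This is immediate if $d\le r$, so assume $d>r$.

Write the first batch as $X+G$, where $X$ contains the signals and $G$ the noise. Let $N_0$ be its number of columns. Let $Q$ be the orthogonal projection onto an $r$-dimensional subspace containing the row space of $X$, chosen independently of $G$.

We use the standard bounds for a $p\times p'$ Gaussian matrix with $p\le p'$: its singular values lie within $\sqrt p+\tau$ of $\sqrt{p'}$, except with probability $2e^{-\tau^2/2}$ \cite{DS01}. Together with a Chernoff bound, they give the following with probability at least $0.99$. Each endmember occurs at least $\theta N_0/2$ times in $X$, and every unit vector $v$ satisfies
\[
\|G^\top v\|\le\sqrt{N_0}+O(\sqrt d),\quad
\|(I-Q)G^\top v\|\ge\sqrt{N_0}-O(\sqrt d),\quad
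\|QG^\top v\|=O(\sqrt d).
\]
Let $v\perp\UC$ be a unit vector. Since $X$ has rank at most $r$, Weyl's inequality gives $\|(X+G)^\top v\|\le\|G\|$. Also,
\[
\|(X+G)^\top v\|^2=\|X^\top v+QG^\top v\|^2+\|(I-Q)G^\top v\|^2 .
\]
It follows that $\|X^\top v\|=O((N_0d)^{1/4})$. Hence
\[
|v^\top w_j|=O\bigl(\theta^{-1/2}(d/N_0)^{1/4}\bigr)\le1 ,
\]
as claimed. By convexity, projection onto $\UC$ moves each point of $P$ by at most one.

The projected second batch has standard Gaussian noise in dimension $q\le r\le1/\theta$. Apply Theorem~\ref{thm:atoms}, noting that $\log(q/\theta)\le2\ell$. Both conclusions follow, with total failure probability at most $0.05$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
We say that a unit vector $u$ \emph{exposes} $w_j$ if $u^\top(w_j-w_l)\ge\kappa/4$ for every $l\ne j$. The theorem follows from two propositions.

\begin{proposition}\label{prop:directions}
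Suppose that the conclusions of Theorem~\ref{thm:reduction} hold and $\epsilon\le\kappa/100$. Then Steps 3 and 4 produce exactly $r$ directions, one exposing each endmember.
\end{proposition}

\begin{proposition}\label{prop:average}
Assume the hypotheses of Theorem~\ref{thm:upper}. Fix at most $r$ unit vectors $u$, each exposing an endmember $w$ and satisfying $|h'(u)-u^\top w|\le\epsilon$. With probability at least $0.99$ over the third batch and the added noise, Step 5 estimates all these endmembers with error at most $15D\delta/\kappa$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $C\ge100C_1$, so that $\epsilon\le\kappa/100$. On the event of Theorem~\ref{thm:reduction}, the Hausdorff distance between $P$ and $P'$ is at most $\epsilon$. Proposition~\ref{prop:directions} then supplies the directions required by Proposition~\ref{prop:average}. They are independent of the third batch. As verified below, $\bar k\ge c_2k_n/2$, so $\delta=O(\delta_n)$. The total failure probability is less than $0.1$.

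Steps 3 and 4 solve polynomially many convex quadratic programs. Step 5 uses $O(L^2)$ levels per direction. Since $d/\theta\le n$, the running time is polynomial in $n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:directions}}
Choose $c_j\in\CC$ with $\|c_j-w_j\|\le\epsilon$. By Assumption~\ref{asm}(c), there are unit vectors $v_j$ such that
\[
v_j^\top(w_j-w_l)\ge\kappa\qquad(l\ne j).
\]

\emph{A point shadows at most one of $c_1,\dots,c_r$.}
Let $c\in\CC$, and choose a probability vector $h$ with $\|c-Wh\|\le\epsilon$. If $c$ shadows $c_j$, then $w_j$ is within $4\epsilon$ of $\frac12Wh+\frac12p$ for some $p\in P$. Taking the inner product with $v_j$ gives
\[
\tfrac12\kappa(1-h(j))\le4\epsilon .
\]
Thus $h(j)>1/2$, which can hold for only one $j$. In particular, the convex hull in Step 3 is nonempty.

\emph{Every recorded direction exposes an endmember.}
Suppose that $c$ produces $u$. If $c_l$ is not shadowed by $c$, then $u^\top(c-c_l)\ge\kappa/3$. Hence
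\[
u^\top w_l\le\max_{p\in P}u^\top p-\kappa/3+2\epsilon
\le\max_{p\in P}u^\top p-\kappa/4 .
\]
The maximizing endmember must therefore be the unique $w_j$ for which $c_j$ is shadowed, and $u$ exposes it.

\emph{Every endmember is exposed.}
Let $a\in\CC$ be within $\epsilon$ of $Wh$. If $h(j)\ge1/2$, then $Wh\in\frac12w_j+\frac12P$, so $c_j$ shadows $a$. Consequently, every point $a$ not shadowed by $c_j$ satisfies
\[
v_j^\top(c_j-a)\ge\kappa/2-2\epsilon\ge\kappa/3 .
\]
Thus $c_j$ produces a direction. Since $c_j$ shadows itself, that direction exposes $w_j$.

\emph{The classes are correct.}
Let $h_P(u)=\max_{p\in P}u^\top p$. The quantity
\[
h_P(u)+h_P(u')-h_P(u+u')
\]
is zero if $u$ and $u'$ expose the same endmember. Otherwise it is at least $\kappa/4$. Replacing $h_P$ by $h'$ changes it by at most $4\epsilon<\kappa/8$. Step 4 therefore distinguishes the two cases. \qed

\subsection{Proof of Proposition~\ref{prop:average}}
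Choose $C_2\ge2$ so that
\[
\left(\frac{\sinh(C_2\ell/2)}{C_2\ell}\right)^2\ge3e^\ell
\qquad\text{for all }\ell\ge\log2 .
\]
The small constant $c_2\le1$ is fixed in the variance estimate below. We have $R^2\ge\ell$, and hence $k_n\ge L/\log(e+L/\ell)$. Taking $C$ large ensures that
\begin{equation}\label{eq:sizes}
\bar k\ge\max\{3C_2\ell,\;c_2k_n/2\},\qquad
6R/\bar k^2\le\delta\le R,\qquad \epsilon\le R .
\end{equation}

\begin{lemma}\label{lem:weight}
For $x\ge-1$ when $R=D$, and for all real $x$ when $R<D$, we have
\[
f(x)\ge0,\qquad (1-x)f(x)\le2/\bar k^2 .
\]
Moreover, $f(x)\ge3/\theta$ for $x\ge1+\delta/(3R)$.
\end{lemma}
\begin{proof}
Since $\bar k$ is odd, the zeros of $F$ are double and lie in $(-1,1)$. Its leading coefficient is $2^{\bar k-1}/\bar k^2$. Thus $F$ is nonnegative on $\Real$, increasing on $[1,\infty)$, and satisfies
\begin{equation}\label{eq:growth}
|F(x)|\le(2+2|x|)^{\bar k-1}\qquad(x\in\mathbb C).
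\end{equation}
The identity $(1-x)F(x)=(1-T_{\bar k}(x))/\bar k^2$ proves the upper bound for $x\ge-1$. For $x<-1$, use $|T_{\bar k}(x)|\le(2|x|)^{\bar k}\le e^{\bar k|x|}$ and the exponential factor in $f$.

For the last claim, put $v=C_2\ell/\bar k\le1/3$. Then $1+\delta/(3R)=1+2v^2=\cosh\alpha$, where $\sinh(\alpha/2)=v$ and $\alpha\ge v$. Therefore
\[
F(\cosh\alpha)=\left(\frac{\sinh(\bar k\alpha/2)}{\bar kv}\right)^2
\ge\left(\frac{\sinh(C_2\ell/2)}{C_2\ell}\right)^2\ge\frac3\theta .
\]
The claim follows from monotonicity and $f\ge F$ on $[1,\infty)$.
\end{proof}

Fix a direction $u$ exposing $w$, and write $b^*=u^\top w$. A point $z\in P$ with abundance $1-\alpha$ on $w$ satisfies $\|z-w\|\le D\alpha$ and $b^*-u^\top z\ge\kappa\alpha/4$. Hence
\begin{equation}\label{eq:cap}
\|z-w\|\le\frac{4D}{\kappa}(b^*-u^\top z)\qquad(z\in P).
\end{equation}
Every level $b$ in Step 5 satisfies $|b-b^*|\le4R$. For $z\in P$, the number
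\[
x_0=1+\frac{u^\top z-b}{3R}
\]
is therefore at most $7/3$, and it is at least $-2/3$ when $R=D$. Thus Lemma~\ref{lem:weight} applies to all signals.

\paragraph{Expectations.}
Given its signal $z$, we can write $\xi=z+\zeta$, where $\zeta$ has independent standard Gaussian real and imaginary parts. Its distribution is invariant under $\zeta\mapsto e^{\mathrm i\alpha}\zeta$. The functions $f_b(\xi)$ and $\xi f_b(\xi)$ are entire and grow at most exponentially. The mean value property gives
\[
\E\hat Z_b=Z_b:=\int f_b(z)\,d\mu,\qquad
\E(\hat Y_b-\hat Z_bw)=E_b:=\int(z-w)f_b(z)\,d\mu .
\]

\paragraph{Variances.}
Put $\chi=u^\top\zeta/(3R)$, so that $f_b(\xi)=f(x_0+\chi)$. Note that $(1+|x_0|)e^{x_0-1}$ is bounded for $x_0\le7/3$. By \eqref{eq:growth},
\[
(1+|x_0|)\,|f_b(\xi)|\le
\begin{cases}
e^{O(\bar k)}(1+|\chi|)^{\bar k}&\text{if }R=D,\\
e^{O(\bar k)}e^{2\bar k|\chi|}&\text{if }R<D.
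\end{cases}
\]
In the first case, the fourth moment is at most $e^{O(\bar k)}(1+\sqrt{\bar k}/R)^{4\bar k}$. In the second case $R^2=L$, and it is at most $e^{O(\bar k+\bar k^2/L)}$. By the definition of $k_n$, both bounds are $n^{O(c_2)}$. Fix $c_2$ so that they are at most $n^{1/20}$.

By \eqref{eq:cap}, we have $\|z-w\|\le28(DR/\kappa)(1+|x_0|)$. Also $\E\|\zeta\|^4=O(d^2)$. The Cauchy--Schwarz inequality yields
\[
\E|f_b(\xi)|^2\le n^{1/40},\qquad
\E\|(\xi-w)f_b(\xi)\|^2=O\bigl((DR/\kappa+\sqrt d)^2\,n^{1/40}\bigr).
\]
There are $O(r\bar k^2)$ pairs $(u,b)$, and the batch has size of order $n^{1/3}$. By Chebyshev's inequality, except with probability $O(r\bar k^2n^{1/40+1/5-1/3})\le0.01$, all pairs satisfy
\begin{equation}\label{eq:concentration}
|\hat Z_b-Z_b|\le1,\qquad
\|\hat Y_b-\hat Z_bw-E_b\|\le(DR/\kappa+\sqrt d)\,n^{-1/10}\le D\delta/\kappa .
\end{equation}
The last inequality uses \eqref{eq:sizes}, $R\ge1$, $D\ge\kappa$, $\bar k\le\log n$, and $n\ge(d/\theta)^C$.

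\paragraph{The selected level.}
By \eqref{eq:sizes}, the grid contains a level $b\in[b^*-2\delta,b^*-\delta]$. At that level, Lemma~\ref{lem:weight} gives $Z_b\ge\theta f_b(w)\ge3$, so $\hat Z_b\ge2$. The level selected by the algorithm therefore exists and satisfies $b\ge b^*-2\delta$.

For the selected level, Lemma~\ref{lem:weight} gives
\[
\int(b^*-u^\top z)f_b(z)\,d\mu
=(b^*-b)Z_b+3R\int(1-x_0)f(x_0)\,d\mu
\le2\delta Z_b+\delta .
\]
By \eqref{eq:cap}, it follows that $\|E_b\|\le(4D/\kappa)(2\delta Z_b+\delta)$. Finally, $\hat Z_b\ge2$ and \eqref{eq:concentration} imply $Z_b\le\frac32\hat Z_b$. Hence
\[
\left\|\frac{\hat Y_b}{\hat Z_b}-w\right\|
\le\frac{\|E_b\|+D\delta/\kappa}{\hat Z_b}\le\frac{15D\delta}{\kappa}.
\]
This proves the proposition. \qed

\section{Analysis of the Minimax Lower Bound}\label{app:lower}
We assume the hypotheses of Theorem~\ref{thm:lower}, again with $\sigma=1$. We first hide an atom in one dimension, and then embed the construction in two endmember polytopes.

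\begin{lemma}\label{lem:moments}
There are a number $\delta_*\ge c'\delta_n$, with $c'>0$ absolute, and probability measures $\nu_0,\nu_1$ on $[0,R/4]$ such that
\begin{itemize}
\item $\nu_0(\{0\})\ge8\theta$;
\item $\nu_1$ is supported in $[\delta_*,R/4]$;
\item the total variation distance between $\nu_0*N(0,1)$ and $\nu_1*N(0,1)$ is at most $n^{-2}$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $L\ge\ell$ and $R^2\ge\ell$, we have $k_n\ge\ell/\log(e+1)$. Thus $k=\lceil20k_n\rceil$ satisfies $\ell\le k\le21k_n$. Put
\[
x_*=1+\frac{\ell^2}{32k^2},\qquad x_i=\cos(i\pi/k)\quad(0\le i\le k).
\]
Lagrange interpolation gives coefficients $\alpha_i$ with $p(x_*)=\sum_i\alpha_ip(x_i)$ for every polynomial $p$ of degree at most $k$. The sign of $\alpha_i$ is $(-1)^i=T_k(x_i)$. Consequently,
\[
\sum_i\alpha_i=1,\qquad
\sum_i|\alpha_i|=T_k(x_*)\le e^{k\sqrt{2(x_*-1)}}=\theta^{-1/4}.
\]
Let $S$ be the sum of the positive coefficients. Define one probability measure by placing mass $1/S$ at $x_*$ and mass $|\alpha_i|/S$ at each $x_i$ with $\alpha_i<0$. Define another by placing mass $\alpha_i/S$ at each $x_i$ with $\alpha_i>0$. Their first $k$ moments agree.

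Let $\nu_0$ and $\nu_1$ be their images under $x\mapsto(x_*-x)R/12$. Since $\theta\le1/16$, we have $1/S\ge\theta^{1/4}\ge8\theta$. The first two claims follow with $\delta_*=R\ell^2/(384k^2)$.

Let $\varphi$ be the standard Gaussian density, and let $g_0,g_1$ be the densities of the two convolutions. Expanding $\varphi(x-y)/\varphi(x)$ in Hermite polynomials gives
\[
\int\frac{(g_0-g_1)^2}{\varphi}
=\sum_{j>k}\frac1{j!}\left(\int y^j\,d(\nu_0-\nu_1)\right)^2
\le\sum_{j>k}\left(\frac{eR^2}{j}\right)^j .
\]
With $X=L/R^2\ge1$, we have
\[
\frac{k}{R^2}\ge\frac{20X}{\log(e+X)}\ge e^2\sqrt{e+X}.
\]
The sum is therefore at most $(e+X)^{-k/2}\le n^{-10}$. The Cauchy--Schwarz inequality proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\Lambda=D/2$, so that $\kappa\le\Lambda/2$, and let
\[
t=\min\{\delta_*\Lambda/(2\kappa),\;\Lambda/4\}.
\]
We define matrices $W_+$ and $W_-$ that differ only in the first endmember. In the plane of the first two coordinates, take
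\[
w_1^\pm=(\pm t,0),\qquad
w_2=(\Lambda,-\kappa),\qquad
w_3=(-\Lambda,-\kappa),\qquad
w_4=(0,-\Lambda).
\]
For $5\le j\le r$, let $w_j$ have second coordinate $-\Lambda/2$, coordinate $j-1$ equal to $\Lambda$, and all other coordinates zero.

Both configurations have diameter $D$. Each endmember is separated from the others by at least $\kappa$ along a signed coordinate direction. Thus Assumption~\ref{asm}(b) and (c) hold. Also $\err(W_+,W_-)\ge2t$.

Let $P_\pm$ be the two convex hulls. Both contain the points $(t,-\Lambda/2)$ and $(-t,-\Lambda/2)$. The edge from $w_1^-$ to $w_2$ contains $(t,-2t\kappa/(\Lambda+t))$, and $2t\kappa/(\Lambda+t)\le\delta_*$. Since $R/4\le\Lambda/2$, convexity gives
\[
(t,-y)\in P_+\quad(0\le y\le R/4),\qquad
(t,-y)\in P_-\quad(\delta_*\le y\le R/4).
\]
The reflected statements hold for $(-t,-y)$.

Let $\nu_i^\pm$ be the image of $\nu_i$ under $y\mapsto(\pm t,-y)$, and let $\pi$ be uniform on $w_2,\dots,w_r$. Define
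\[
\mu_+=\tfrac14\nu_0^++\tfrac14\nu_1^-+\tfrac12\pi,\qquad
\mu_-=\tfrac14\nu_1^++\tfrac14\nu_0^-+\tfrac12\pi .
\]
The measure $\mu_\pm$ is supported in $P_\pm$ and gives mass at least $2\theta$ to each of its endmembers. Fix an abundance vector for each support point, using unit vectors for the endmembers. Under each hypothesis, draw the $n$ columns of $H$ independently according to the corresponding measure. By Lemma~\ref{lem:moments}, the two distributions of $A$ have total variation distance at most $1/n$.

To obtain full column rank, move $w_4$ slightly in the third coordinate and keep the abundances unchanged. The endmembers become affinely independent, and conditions (b) and (c) remain valid. A sufficiently small move keeps the total variation distance below $0.01$. Now translate all endmembers by a common vector with large positive entries. They become nonnegative and have the same positive $r$th coordinate, so they are linearly independent. The translation does not affect the estimation problem.

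The events $\err(\hat W,W_+)<t$ and $\err(\hat W,W_-)<t$ are disjoint. Under one hypothesis, the error is therefore at least $t$ with probability at least $0.49$. By a Chernoff bound, Assumption~\ref{asm}(a) fails for the random matrix $H$ with probability at most $re^{-\theta n/4}\le0.01$. Hence some fixed $H$ satisfying that assumption has error at least $t$ with probability at least $0.4$. Finally, $t\ge cD\min\{1,\delta_n/\kappa\}$ for an absolute constant $c>0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Aro12}
S.~Arora, R.~Ge, R.~Kannan, and A.~Moitra,
\emph{Computing a nonnegative matrix factorization---provably}, STOC, 2012.

\bibitem{BK20}
C.~Bhattacharyya and R.~Kannan,
\emph{Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz}(\mathrm{data}))$ time via subset smoothing}, SODA, 2020.

\bibitem{BKK24}
C.~Bhattacharyya, R.~Kannan, and A.~Kumar,
\emph{Random separating hyperplane theorem and learning polytopes}, ICALP, 2024.

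\bibitem{Bit12}
V.~Bittorf, B.~Recht, C.~R\'e, and J.~A. Tropp,
\emph{Factoring nonnegative matrices with linear programs}, NIPS, 2012.

\bibitem{BBH18}
M.~Brennan, G.~Bresler, and W.~Huleihel,
\emph{Reducibility and computational lower bounds for problems with planted sparse structure}, COLT, 2018.

\bibitem{BKY21}
V.-E. Brunel, J.~M. Klusowski, and D.~Yang,
\emph{Estimation of convex supports from noisy measurements}, Bernoulli, 27 (2021).

\bibitem{CL11}
T.~T. Cai and M.~G. Low,
\emph{Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional}, Ann. Statist., 39 (2011).

\bibitem{CDRV21}
A.~Carpentier, S.~Delattre, E.~Roquain, and N.~Verzelen,
\emph{Estimating minimum effect with outlier selection}, Ann. Statist., 49 (2021).

\bibitem{DS01}
K.~R. Davidson and S.~J. Szarek,
\emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001.

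\bibitem{DIKP25}
I.~Diakonikolas, G.~Iakovidis, D.~M. Kane, and T.~Pittas,
\emph{Efficient multivariate robust mean estimation under mean-shift contamination}, ICML, 2025.

\bibitem{DK24}
I.~Diakonikolas and D.~M. Kane,
\emph{Implicit high-order moment tensor estimation and learning latent variable models}, arXiv preprint, 2024.

\bibitem{DKKPP22}
I.~Diakonikolas, D.~M. Kane, S.~Karmalkar, A.~Pensia, and T.~Pittas,
\emph{List-decodable sparse mean estimation via difference-of-pairs filtering}, NeurIPS, 2022.

\bibitem{DKS18}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart,
\emph{List-decodable robust mean estimation and learning mixtures of spherical Gaussians}, STOC, 2018.

\bibitem{Gil14}
N.~Gillis and S.~A. Vavasis,
\emph{Fast and robust recursive algorithms for separable nonnegative matrix factorization}, IEEE Trans. Pattern Anal. Mach. Intell., 36 (2014).

\bibitem{Jin24}
J.~Jin, Z.~T. Ke, G.~Moryoussef, J.~Tang, and J.~Wang,
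\emph{Improved algorithm and bounds for successive projection}, ICLR, 2024, arXiv:2403.11013.

\bibitem{KSS18}
P.~K. Kothari, J.~Steinhardt, and D.~Steurer,
\emph{Robust moment estimation and improved clustering via sum of squares}, STOC, 2018.

\bibitem{LL22}
A.~Liu and J.~Li,
\emph{Clustering mixtures with almost optimal separation in polynomial time}, STOC, 2022.

\bibitem{Miz25}
T.~Mizutani,
\emph{Hyperspectral image data reduction for endmember extraction}, arXiv:2512.10506, 2025, revised 2026.

\bibitem{NGK23}
N.~Nadisic, N.~Gillis, and C.~Kervazo,
\emph{Smoothed separable nonnegative matrix factorization}, Linear Algebra Appl., 676 (2023).

\bibitem{WY20}
Y.~Wu and P.~Yang,
\emph{Optimal estimation of Gaussian mixtures via denoised method of moments}, Ann. Statist., 48 (2020).
\end{thebibliography}

\end{document}
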